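\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Reliability--Freshness Trade-Off\\ in Large Age-Based Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ gossiping nodes that follow an event through a reliable source and an unreliable source. Every sender pushes packets according to Poisson processes and has its own rate budget. Earlier work gives recursions for the average version age $x$ and the fraction $F$ of nodes with unreliable packets, for the fully connected network under rules that give up at most $G$ versions for a reliable packet. We find the best trade-off between $x$ and $F$ over all acceptance rules and all networks, including directed and time-varying ones, whose link rates do not depend on the state of the system. For fixed event rate $\lambda_E$, gossip budget $\lambda$ and source budgets, the least age subject to $F\le f$ is $(\lambda_E/\lambda)\ln n+\Psi(f)+O(\frac{\log n}{n})$, uniformly in $f$, where $\Psi$ is an explicit convex piecewise linear function. The fully connected network attains this value, up to the error term, with a mixture of at most two gap rules. The lower bound rests on a time-reversal inequality for the number of redundant transmissions. We also show that choosing destinations with full knowledge of the state lowers the limiting curve by exactly $\lambda_E/\lambda$, and we extend the result to any fixed number of sources.
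\end{abstract}

\section{Introduction}\label{sec:intro}

We study $n$ nodes that follow an event (E), whose version number $V_E(t)$ increases by one at the points of a Poisson process of rate $\lambda_E$. A reliable source (R) and an unreliable source (U) know the current version and push it into the network at total rates $\lambda_R$ and $\lambda_U$. Each node pushes its own packet to other nodes at total rate $\lambda$. This model is due to Kaswan and Ulukus \cite{KU1}. As an example, the two sources may be a calibrated sensor that reports rarely and a cheap sensor that reports often.

A node $i$ that holds version $V_i(t)$ has version age $X_i(t)=V_E(t)-V_i(t)$. Its status $S_i(t)$ is $0$ if its packet originated at R, and $1$ if it originated at U. The quantities of interest are the long-term network averages $x$ of the age and $F$ of the status. They compete, because the freshest packet on offer may be unreliable. For an integer $G\ge0$, the \emph{$G$-gap rule} \cite{KU1,KU2} settles the conflict as follows:
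\begin{itemize}
\item Of two packets with the same status, a node keeps the fresher one.
\item Of a reliable and an unreliable packet, it keeps the reliable one, unless the other is fresher by more than $G$ versions.
\end{itemize}
The $\infty$-gap rule rejects all unreliable packets.

The closest earlier works are \cite{KU1,KU2}. Using stochastic hybrid systems, \cite{KU1} derives backward recursions for $F$ and $x$ in the fully connected network with $G\in\{0,1\}$, and \cite{KU2} extends them to every $G$ and proves that $F$ falls and $x$ rises with $G$. These works evaluate one family of rules on one network. They do not determine the behavior for large $n$, or whether another rule or network does better. For a single source, \cite{Yates} shows that the age in the fully connected network grows as $(\lambda_E/\lambda)\ln n$, \cite{MM} identifies the age in a general network with a first passage time and finds its order on bounded degree graphs, and \cite{BSS} proves sample path optimality of serving the freshest packet in multihop networks. For synchronous push of one message, \cite{ES} shows that the complete graph has the least completion time among regular graphs, to leading order.

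That the fully connected network is the best one for a single source is asserted in \cite{SMU}, and would follow from \cite[Lemma~5]{Mar}, which states that adding an edge never increases the age of a node. However, a new edge takes rate away from the old ones. With unit rates, the recursion of \cite{Yates} shows that closing a three-node path into a triangle raises the age of the middle node from $51/35$ to $33/20$. A different argument is therefore needed. It must also be accurate to $o(1)$, since the whole trade-off turns out to occupy a bounded range of ages around $(\lambda_E/\lambda)\ln n$.

In this paper, we optimize over the rule and the network together. We first show that on every static network in which R can reach all nodes, gap rules and their mixtures are exactly optimal among all rules (Theorem~\ref{thm:rule}). Our main result (Theorem~\ref{thm:main}) covers all networks that respect the rate budget of each sender and whose link rates do not depend on the state. For fixed $\lambda_E,\lambda_R,\lambda_U,\lambda$, the least age subject to $F\le f$ is
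\begin{align}\label{eq:intro}
\frac{\lambda_E}{\lambda}\ln n+\sup_{G\ge0}\Big\{-\frac{\lambda_E}{\lambda}\,\E\ln\big(W_R+e^{-\lambda\sigma_G}W_U\big)-Gf\Big\}+O\Big(\frac{\log n}{n}\Big),
\end{align}
uniformly in $f\in[0,1]$. Here $W_R$ and $W_U$ are gamma variables with unit scale and shapes $\lambda_R/\lambda$ and $\lambda_U/\lambda$, $\sigma_G$ is the time taken by $G$ event updates, and the three are independent. The fully connected network attains \eqref{eq:intro}, and the same theorem gives the large-$n$ solution of the recursions of \cite{KU1,KU2}. We then treat state-aware choice of destinations and multiple sources (Theorems~\ref{thm:aware} and~\ref{thm:multi}), and finally evaluate the formulas in an example.

\section{System Model and Rumor Characterization}\label{sec:model}

Let $\N=\{1,\ldots,n\}$ with $n\ge2$, and let $\lambda_E,\lambda_R,\lambda_U,\lambda>0$. Rescaling time changes neither $F$ nor $x$, so \emph{we take $\lambda=1$ from now on}. For general $\lambda$, the other three rates are to be divided by $\lambda$. We write $r=\lambda_R+\lambda_U$.

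Each sender $i\in\N\cup\{R,U\}$ transmits to each node $j\in\N\setminus\{i\}$ according to a Poisson process with a deterministic measurable rate $\lambda_{ij}(t)\ge0$. These processes are independent of each other and of the event. A \emph{network} is any choice of rates such that, for all $t$,
\begin{align}\label{eq:budget}
\sum_j\lambda_{Rj}(t)\le\lambda_R,\qquad \sum_j\lambda_{Uj}(t)\le\lambda_U,\qquad \sum_j\lambda_{ij}(t)\le1\quad(i\in\N).
\end{align}
It is \emph{static} if the rates do not depend on $t$. The fully connected network of \cite{KU1} has $\lambda_{Rj}=\frac{\lambda_R}{n}$, $\lambda_{Uj}=\frac{\lambda_U}{n}$ and $\lambda_{ij}=\frac1{n-1}$.

A packet is a pair $(v,S)$ of a version and a status. Initially $V_E(0)=0$ and every node holds $(0,0)$. Let $\mathcal{P}_i(t)$ be the set of packets that node $i$ would have at time $t$ if all nodes stored and forwarded everything. A \emph{rule} is any measurable prescription under which node $i$ holds a member of $\mathcal{P}_i(t)$ at time $t$. Thus a rule may be randomized or centralized, and may use unlimited storage. Its performance is
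\begin{align}
F=\limsup_{T\to\infty}\frac1{nT}\int_0^T\sum_{i}\E[S_i(t)]\,dt,\qquad
x=\limsup_{T\to\infty}\frac1{nT}\int_0^T\sum_{i}\E[X_i(t)]\,dt .
\end{align}
These agree with the definitions of \cite{KU1} when the expectations converge.

For $\gamma\ge0$, call $v-\gamma S$ the \emph{$\gamma$-rank} of the packet $(v,S)$, and let
\begin{align}
C_i^\gamma(t)=V_E(t)-\max_{(v,S)\in\mathcal{P}_i(t)}(v-\gamma S),\qquad C^\gamma(t)=\frac1n\sum_iC_i^\gamma(t).
\end{align}
This ordering of packets is implicit in the set variables of \cite{KU1,KU2}. It gives a sample path comparison of the kind used in \cite{BSS}.

\begin{lemma}\label{lem:path}
Every rule satisfies $X_i(t)+\gamma S_i(t)\ge C_i^\gamma(t)$. The $G$-gap rule gives equality for all $\gamma\in[G,G+1]$.
\end{lemma}
\begin{proof}
The inequality holds by definition. Let $\gamma\in[G,G+1]$, and compare $(v,0)$ with $(v',1)$. If the gap rule keeps the first, then $v\ge v'-G\ge v'-\gamma$. Otherwise $v\le v'-G-1\le v'-\gamma$. Hence the rule always keeps a packet of largest $\gamma$-rank, and this is also true when the statuses agree. A transmission from node $i$ to node $j$ replaces $\mathcal{P}_j$ by $\mathcal{P}_j\cup\mathcal{P}_i$, and a transmission from a source adds that source's packet. Equality follows by induction over transmissions.
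\end{proof}

We next express $C^G$ through a process that carries only one message. In the \emph{rumor with delay $s$}, no node is informed at time $0$. A node becomes informed when it receives a transmission from R, from an informed node, or, at time $s$ or later, from U. Let $\tau_i(s)$ be the time at which node $i$ is informed, and let $D(s)=\frac1n\sum_i\E[\tau_i(s)]$.

Fix an integer $G\ge0$. Let $b_v$ be the time at which version $v\ge1$ appears, and let $b_v+\tau_i^v$ be the first time at which $\mathcal{P}_i$ contains a packet of $G$-rank at least $v$. The largest $G$-rank in $\mathcal{P}_i(t)$ is an integer between $0$ and $V_E(t)$, so
\begin{align}\label{eq:count}
C_i^G(t)=\sum_{v\ge1}\ind\{b_v\le t<b_v+\tau_i^v\}.
\end{align}
Source R emits packets of $G$-rank at least $v$ from time $b_v$ on, and U does so from time $b_{v+G}$ on. Therefore, given the event process, the $\tau_i^v$ are the informing times of the rumor with delay $b_{v+G}-b_v$ in the network with rates $\lambda_{ij}(b_v+\cdot)$. This delay is independent of $b_v$. It has the law of $\sigma_G$, where $\sigma_0=0$ and $\sigma_1<\sigma_2<\cdots$ are the points of an independent Poisson process of rate $\lambda_E$.

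\begin{theorem}\label{thm:rule}
Consider a static network in which every node can be reached from R along links of positive rate, and let $J_G=\lambda_E\E[D(\sigma_G)]$. Under the $G$-gap rule, the expected network averages of status and age converge to
\begin{align}\label{eq:FG}
F_G=J_{G+1}-J_G,\qquad x_G=J_G-GF_G .
\end{align}
For every $f\in[0,1]$, the least age among all rules with $F\le f$ is $\sup_{G\ge0}(J_G-Gf)$. It is attained by a gap rule, with $G=\infty$ allowed, or by one initial coin toss between two consecutive gap rules.
\end{theorem}
\begin{proof}
In a static network $\tau_i^v$ is independent of $b_v$. The points $b_v$ have intensity $\lambda_E$, so \eqref{eq:count} gives
\begin{align}\label{eq:little}
\E[C^G(t)]=\frac{\lambda_E}{n}\sum_i\int_0^t\PP(\tau_i(\sigma_G)>u)\,du\;\longrightarrow\;J_G .
\end{align}
By Lemma~\ref{lem:path}, the $G$-gap rule has $S_i=C_i^{G+1}-C_i^G$ and $X_i=C_i^G-GS_i$, which proves \eqref{eq:FG}. By the same lemma, every rule has $x+GF\ge J_G$. Hence $F\le f$ implies $x\ge\sup_G(J_G-Gf)$.

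By monotone convergence, $J_G$ increases to $J_\infty=\lambda_ED(\infty)$, which is finite by reachability. The $\infty$-gap rule has $F=0$ and, by \eqref{eq:little} with U removed, $x=J_\infty$. This settles $f=0$. If $f>0$, then since $F_G\to0$ there is a smallest $G$ with $F_G\le f$. If $G=0$, the $0$-gap rule has age $J_0$. Otherwise, the rules with gaps $G-1$ and $G$ both satisfy $x+GF=J_G$, and the mixture with $F=f$ has age $J_G-Gf$.
\end{proof}

In particular, on every such network,
\begin{align}\label{eq:exchange}
x_G-x_{G-1}=G\,(F_{G-1}-F_G).
\end{align}
For the two rules compared in \cite{KU1}, the increase in age is thus exactly equal to the decrease in the unreliable fraction.

\section{Reliability and Version Age Analysis}\label{sec:analysis}

We now bound the mean informing time of one rumor in an arbitrary network. For later use, we allow a finite set of sources that contains R. Source $a$ has budget $\lambda_a>0$ and spreads the rumor from a deterministic time $s_a\in[0,\infty)$ on, with $s_R=0$. In the fully connected network it sends to each node at rate $\lambda_a/n$. Let $W_a$ be independent gamma variables with shapes $\lambda_a$ and unit scale, and define
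\begin{align}
r=\sum_a\lambda_a,\qquad r(t)=\sum_{a:\,s_a\le t}\lambda_a,\qquad h=\E\ln\sum_ae^{-s_a}W_a .
\end{align}
We write $\psi$ for the digamma function, so that $\E\ln W_a=\psi(\lambda_a)$.

Let $A(t)$ be the informed set, let $K(t)=|A(t)|$, and let $T_k$ be the time at which $K$ reaches $k$. The mean informing time is
\begin{align}\label{eq:D}
D=\frac1n\sum_{k=1}^n\E[T_k]=\E\int_0^{T_n}\Big(1-\frac{K(t)}n\Big)dt .
\end{align}
A node $j\notin A$ joins the informed set $A$ at rate $q_t(A,j)=\sum_{a:\,s_a\le t}\lambda_{aj}(t)+\sum_{i\in A}\lambda_{ij}(t)$. The total rates of useful and of wasted transmissions of the rumor are
\begin{align}
o_t(A)=\sum_{j\notin A}q_t(A,j),\qquad w_t(A)=\sum_{j\in A}q_t(A\setminus\{j\},j),
\end{align}
and the budgets give
\begin{align}\label{eq:ow}
o_t(A)+w_t(A)\le|A|+r(t).
\end{align}

Without waste, $K$ would be a linear birth process with immigration, whose growth is classically described by gamma variables \cite{Tav}. This suggests the test function
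\begin{align}
\Phi(k,t)=\E\ln\Big(\Gamma_k+\sum_ay_a(t)W_a\Big),\qquad y_a(t)=e^{-\max(s_a-t,\,0)},
\end{align}
where $\Gamma_k$ is an independent gamma variable of shape $k$ and unit scale, and $\Gamma_0=0$. Let $\delta(k,t)=\Phi(k+1,t)-\Phi(k,t)$.

\begin{lemma}\label{lem:phi}
We have $\Phi(0,0)=h$, $\psi(k+\lambda_R)\le\Phi(k,t)\le\psi(k+r)$ and $\delta(k,t)\ge\frac1{k+r}$. The function $\Phi(k,\cdot)$ is nondecreasing and absolutely continuous, and for almost every $t$,
\begin{align}\label{eq:pde}
\partial_t\Phi(k,t)+(k+r(t))\,\delta(k,t)=1 .
\end{align}
\end{lemma}
\begin{proof}
The first two claims follow from the definition, since $y_R=1$ and $0<y_a\le1$. The variable inside the logarithm has Laplace transform $\ell(u)=(1+u)^{-k}\prod_a(1+uy_a)^{-\lambda_a}$. The identity $\ln Z=\int_0^\infty(e^{-u}-e^{-uZ})\frac{du}u$ gives $\Phi=\int_0^\infty(e^{-u}-\ell(u))\frac{du}u$. Hence
\begin{align}
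\delta=\int_0^\infty\frac{\ell(u)}{1+u}\,du,\qquad
\partial_t\Phi=\int_0^\infty\ell(u)\sum_{a:\,s_a>t}\frac{\lambda_ay_a}{1+uy_a}\,du .
\end{align}
The second formula and absolute continuity follow from Tonelli's theorem, as its integrand is nonnegative. Since $\ell(u)\ge(1+u)^{-k-r}$, we get $\delta\ge\frac1{k+r}$. Finally, the left side of \eqref{eq:pde} equals $-\int_0^\infty\ell'(u)\,du=1$.
\end{proof}

Suppose $\E[T_j]<\infty$. Dynkin's formula for the bounded function $\Phi$, followed by \eqref{eq:pde}, gives
\begin{align}
\E[\Phi(j,T_j)]-h&=\E\int_0^{T_j}(\partial_t\Phi+o_t\,\delta)\,dt\label{eq:dyn1}\\
&=\E[T_j]-\E\int_0^{T_j}\big(K(t)+r(t)-o_t\big)\,\delta\,dt,\label{eq:dyn2}
\end{align}
where the integrands are evaluated at the current state. By \eqref{eq:ow}, the last integrand is at least $w_t/(K(t)+r)$. We therefore need a lower bound on
\begin{align}
z_k=\E\int_{T_k}^{T_{k+1}}w_t(A(t))\,dt,
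\end{align}
the expected number of wasted transmissions while $k$ nodes are informed. The next lemma is the key step. It uses the fact that $w_t(A)$ is also the total rate of the transitions that lead into the state $A$. The proof compares the rumor with a process that runs backward in time, a device borrowed from fluctuation theorems in statistical physics \cite{Sei}.

\begin{lemma}\label{lem:waste}
In every network with $\mu=\E[T_n]<\infty$,
\begin{align}
\prod_{k=1}^{n-1}z_k\ge\frac1{(n+r)\mu}.
\end{align}
\end{lemma}
\begin{proof}
A trajectory consists of an ordering $j_1,\ldots,j_n$ of the nodes and of informing times $0=t_0<t_1<\cdots<t_n$. With $A_k=\{j_1,\ldots,j_k\}$, its probability density is
\begin{align}
p=\prod_{k=1}^nq_{t_k}(A_{k-1},j_k)\exp\Big(-\int_{t_{k-1}}^{t_k}o_t(A_{k-1})\,dt\Big).
\end{align}
For constants $\beta_1,\ldots,\beta_{n-1}>0$, define on the same space
\begin{align}
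\tilde p=\frac{e^{-t_n/\mu}}{\mu}\cdot\frac{q_{t_n}(A_{n-1},j_n)}{n+r}\prod_{k=1}^{n-1}\beta_k\,q_{t_k}(A_{k-1},j_k)\exp\Big(-\beta_k\int_{t_k}^{t_{k+1}}w_t(A_k)\,dt\Big).
\end{align}
We claim that $\tilde p$ has total mass at most one. Eliminate the pairs $(j_k,t_k)$ in the order $k=1,2,\ldots,n$. When the later pairs are fixed, so is $A_k$. For $k<n$, summing the $k$th factor over $j_k\in A_k$ and integrating over $t_k$ gives
\begin{align}
\int_0^{t_{k+1}}\beta_kw_u(A_k)\exp\Big(-\beta_k\int_u^{t_{k+1}}w_t(A_k)\,dt\Big)du=1-\exp\Big(-\beta_k\int_0^{t_{k+1}}w_t(A_k)\,dt\Big)\le1 .
\end{align}
For $k=n$, the sum over $j_n$ gives $w_{t_n}(\N)/(n+r)\le1$, and $e^{-t_n/\mu}/\mu$ integrates to one. This proves the claim.

By Jensen's inequality, $\E\ln(\tilde p/p)\le0$, where the expectation is under $p$. All the factors $q$ cancel in this ratio. Moreover, $\E\int_0^{T_n}o_t(A(t))\,dt=n$, because $o_t(A(t))$ is the intensity of a counting process that makes exactly $n$ jumps. Thus
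\begin{align}
0\ge-1-\ln\big((n+r)\mu\big)+\sum_{k=1}^{n-1}(\ln\beta_k-\beta_kz_k)+n .
\end{align}
Each $z_k$ is at most $(n+r)\mu$. It is also positive, since otherwise $\beta_k\to\infty$ would violate this inequality. Taking $\beta_k=1/z_k$ completes the proof.
\end{proof}

Our error term is
\begin{align}\label{eq:eps}
\varepsilon_n=\frac1n\Big[1+r(1+\ln n)+\ln\big(n(n+r)(n+1/\lambda_R)\big)\Big]=O\Big(\frac{\log n}n\Big).
\end{align}
It depends neither on the network nor on the delays.

\begin{proposition}\label{prop:rumor}
In every network, $D\ge\ln n-h-\varepsilon_n$. In the fully connected network, $D\le\ln n-h+\frac rn$.
\end{proposition}
\begin{proof}
For the lower bound we may assume $D\le\ln n-h$. Since $h\ge\psi(\lambda_R)\ge-1-1/\lambda_R$, we then have $\mu\le nD\le n(n+1/\lambda_R)$. By \eqref{eq:dyn2}, \eqref{eq:ow} and Lemma~\ref{lem:phi},
\begin{align}
\E[T_j]\ge\psi(j)-h+\sum_{k=1}^{j-1}\frac{z_k}{k+r}.
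\end{align}
We average over $j$ and use $\frac1n\sum_{j=1}^n\psi(j)=\psi(n+1)-1\ge\ln n-1$ to obtain
\begin{align}\label{eq:Dlow}
D\ge\ln n-1-h+\frac1n\sum_{k=1}^{n-1}\frac{(n-k)z_k}{k+r}.
\end{align}
Now apply $u\ge1+\ln u$ to each summand. Since $\prod_{k=1}^{n-1}(n-k)=\prod_{k=1}^{n-1}k$, Lemma~\ref{lem:waste} gives
\begin{align}
\sum_{k=1}^{n-1}\frac{(n-k)z_k}{k+r}&\ge n-1-\sum_{k=1}^{n-1}\ln\Big(1+\frac rk\Big)+\sum_{k=1}^{n-1}\ln z_k\nonumber\\
&\ge n-1-r(1+\ln n)-\ln\big((n+r)\mu\big)\;\ge\; n(1-\varepsilon_n).
\end{align}
Substituting in \eqref{eq:Dlow} proves the lower bound.

In the fully connected network with $k$ informed nodes,
\begin{align}
o_t=(n-k)\Big(\frac k{n-1}+\frac{r(t)}n\Big)\ge\Big(1-\frac kn\Big)(k+r(t)).
\end{align}
Since $\partial_t\Phi\ge0$, \eqref{eq:pde} shows that the integrand in \eqref{eq:dyn1} is at least $1-K(t)/n$. Taking $j=n$ and using \eqref{eq:D}, we get $D\le\psi(n+r)-h\le\ln(n+r)-h\le\ln n+\frac rn-h$.
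\end{proof}

We return to the two sources R and U, and write $h(s)=\E\ln(W_R+e^{-s}W_U)$. With $W_R$, $W_U$ and $(\sigma_G)$ independent, define
\begin{align}\label{eq:const}
L_G=\E[h(\sigma_G)],\qquad f_G=\E\Big[\frac{W_U}{W_U+e^{\sigma_{G+1}}W_R}\Big],\qquad \Psi(f)=\sup_{G\ge0}\,(-\lambda_EL_G-Gf),
\end{align}
where $G$ ranges over the integers. Let $x^*(f)$ be the infimum of $x$ over all networks and rules with $F\le f$. Let $x^{\mathrm{FC}}(f)$ be the corresponding minimum for the fully connected network, which is attained as in Theorem~\ref{thm:rule}.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\lambda=1$, and let $G\ge0$ be any integer.
\begin{itemize}
\item[(a)] For every network with deterministic rates satisfying \eqref{eq:budget} and for every rule,
\begin{align}
x+GF\ge\lambda_E(\ln n-L_G-\varepsilon_n).
\end{align}
\item[(b)] For every $f\in[0,1]$,
\begin{align}
\lambda_E\ln n+\Psi(f)-\lambda_E\varepsilon_n\;\le\;x^*(f)\;\le\;x^{\mathrm{FC}}(f)\;\le\;\lambda_E\ln n+\Psi(f)+\frac{\lambda_Er}n .
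\end{align}
\item[(c)] In the fully connected network, the $G$-gap rule has
\begin{align}
|F_G-f_G|\le2\lambda_E\varepsilon_n,\qquad \big|x_G-\lambda_E(\ln n-L_G)+Gf_G\big|\le(2G+1)\lambda_E\varepsilon_n .
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
To handle time averages, we first truncate the rumor. Fix a network, a delay $s$ and $M>0$, and let $D^M=\frac1n\sum_i\E[\min(\tau_i(s),M)]$. Consider the network that agrees with the given one up to time $M$ and is fully connected afterwards. In that network, a node that is uninformed at time $M$ hears from R after a further mean time $n/\lambda_R$. Since $\PP(\tau_i>M)\le\E[\min(\tau_i,M)]/M$, its mean informing time is at most $\kappa D^M$, where $\kappa=1+n/(\lambda_RM)$. Proposition~\ref{prop:rumor} therefore gives
\begin{align}\label{eq:trunc}
D^M\ge\kappa^{-1}\big(\ln n-h(s)-\varepsilon_n\big).
\end{align}
For $T>M$, integrate \eqref{eq:count} over $[0,T]$ and keep only the versions with $b_v\le T-M$. We condition on the event process, apply \eqref{eq:trunc}, and use the independence of $b_v$ and $b_{v+G}-b_v$. This yields
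\begin{align}
\int_0^T\E[C^G(t)]\,dt\ge\E\sum_{v:\,b_v\le T-M}\frac1n\sum_i\min(\tau_i^v,M)\ge\frac{\lambda_E(T-M)}{\kappa}(\ln n-L_G-\varepsilon_n).
\end{align}
Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. With Lemma~\ref{lem:path}, this proves (a), and hence the first inequality in (b).

For the fully connected network, Proposition~\ref{prop:rumor} gives
\begin{align}\label{eq:J}
-\lambda_E\varepsilon_n\le J_G-\lambda_E(\ln n-L_G)\le\lambda_Er/n\le\lambda_E\varepsilon_n .
\end{align}
The rest of (b) follows from Theorem~\ref{thm:rule}. For (c), note that $-h'(s)=\E[W_U/(W_U+e^sW_R)]$ is bounded. If $\xi$ is exponential with rate $\lambda_E$, integration by parts gives $\lambda_E\E[h(s)-h(s+\xi)]=-\E[h'(s+\xi)]$. Taking $s=\sigma_G$, we find
\begin{align}\label{eq:diff}
\lambda_E(L_G-L_{G+1})=f_G .
\end{align}
Now (c) follows from \eqref{eq:FG} and \eqref{eq:J}.
\end{proof}

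The sequence $f_G$ decreases to zero. By \eqref{eq:diff}, $\Psi$ is therefore constant on $[f_0,1]$ and has slope $-G$ on $[f_G,f_{G-1}]$. The next result gives the height of this curve and the rate at which its corners approach $f=0$.

\begin{corollary}\label{cor:price}
For fixed rates with $\lambda=1$,
\begin{align}
\lim_{n\to\infty}\big(x^*(0)-x^*(1)\big)=\lambda_E\big(\psi(\lambda_R+\lambda_U)-\psi(\lambda_R)\big),\qquad
\lim_{G\to\infty}f_G^{1/G}=\frac{\lambda_E}{\lambda_E+\min(1,\lambda_R)} .
\end{align}
\end{corollary}
\begin{proof}
The sequence $L_G$ decreases from $\psi(r)$ to $\psi(\lambda_R)$. Hence $\Psi(1)=-\lambda_E\psi(r)$ and $\Psi(0)=-\lambda_E\psi(\lambda_R)$, which gives the first limit.

For $y\in(0,1]$, let $\varphi(y)=\E[yW_U/(W_R+yW_U)]$, so that $f_G=\E[\varphi(e^{-\sigma_{G+1}})]$. If $0<\alpha<\min(1,\lambda_R)$, then $\frac u{1+u}\le u^\alpha$ gives $\varphi(y)\le y^\alpha\E[W_U^\alpha]\E[W_R^{-\alpha}]$, and both moments are finite. Conversely, $\varphi(y)\ge y\varphi(1)$, and $\varphi(y)\ge\frac12\PP(W_U\ge1)\PP(W_R\le y)\ge cy^{\lambda_R}$ for some $c>0$. The second limit follows because $\E[e^{-\alpha\sigma_{G+1}}]=\big(\frac{\lambda_E}{\lambda_E+\alpha}\big)^{G+1}$ for every $\alpha>0$.
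\end{proof}

Full reliability thus costs only a bounded number of versions, although the age itself diverges with $n$. The geometric decay rate of $f_G$ is set by the smaller of the gossip budget and the budget of R, and does not depend on $\lambda_U$.

Two observations concern the error term. For $G=0$, summing the mean holding times in \eqref{eq:D} gives, in the fully connected network,
\begin{align}\label{eq:exact}
\frac{x_0}{\lambda_E}=\sum_{k=0}^{n-1}\frac1{r+\frac{nk}{n-1}}=\ln n-\psi(r)-\frac{\ln n}n+O\Big(\frac1n\Big).
\end{align}
First, this shows that the order of $\varepsilon_n$ in Theorem~\ref{thm:main}(a) cannot be improved. Second, the fully connected network need not be exactly optimal at a fixed $n$. Take $n=3$ and $r=0.1$. Let both sources send only to node $1$, let node $1$ split its rate equally, and let nodes $2$ and $3$ send only to each other. Then $x_0/\lambda_E=10+\frac89$, which is less than the value $10+\frac58+\frac{10}{31}$ given by \eqref{eq:exact}.

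\section{State-Aware Gossiping and Multiple Sources}\label{sec:ext}

Lemma~\ref{lem:waste} relies on link rates that do not depend on the state. We now measure what this restriction costs. In \emph{state-aware gossiping}, every sender has an independent Poisson clock whose rate equals its budget. At each tick it may choose the destination, possibly at random, with knowledge of all past event updates and transmissions in the system. Budgets still belong to individual senders. If they are instead pooled and given to the freshest nodes, bounded age is possible \cite{MU}.

\begin{theorem}\label{thm:aware}
Let $n\ge2$, $\lambda=1$ and $f\in[0,1]$. The infimum $x^{\mathrm{SA}}(f)$ of the age over all state-aware schemes and rules with $F\le f$ satisfies
\begin{align}
0\le x^{\mathrm{SA}}(f)-\big(\lambda_E(\ln n-1)+\Psi(f)\big)\le\lambda_E\varepsilon_n .
\end{align}
\end{theorem}
\begin{proof}
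Lemma~\ref{lem:path} and \eqref{eq:count} hold on every sample path. Given the event process, the number of nodes informed of the rumor of version $v$ has an intensity $o_t\le K(t)+r(t)$, which may now depend on the past. Formula \eqref{eq:dyn2} remains valid and gives $\E[T_j]\ge\psi(j)-h$. Hence $D\ge\ln n-1-h$. The proof of Theorem~\ref{thm:main}(a), with uniform destinations after the truncation time, turns this into $x+GF\ge\lambda_E(\ln n-1-L_G)$ for every $G$. This is the lower bound.

For the upper bound, use the $G$-gap rule, and let each sender choose, among the other nodes, one whose packet has the lowest $(G+\frac12)$-rank. Let $g\in\{G,G+1\}$. The difference between the $g$-ranks of two packets is an integer within $\frac12$ of the difference between their $(G+\frac12)$-ranks. Hence the chosen node also has the lowest $g$-rank. By Lemma~\ref{lem:path}, in each rumor defined by $g$-ranks, an informed sender then reaches an uninformed node as long as one exists. Thus $o_t=K(t)+r(t)$ before $T_n$, and \eqref{eq:dyn2} gives
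\begin{align}\label{eq:SA}
D\le\frac1n\sum_{j=1}^n\psi(j+r)-h\le\frac1n\sum_{j=1}^n\Big(\ln j+\frac rj\Big)-h\le\ln n-1-h+\varepsilon_n,
\end{align}
where we used $\ln n!\le n\ln n-n+1+\ln n$.

The law of $K$ depends only on the delay. As in \eqref{eq:little}, $\E[C^g(t)]$ therefore converges to a number $J_g'\le\lambda_E(\ln n-1-L_g+\varepsilon_n)$, which is the same for the schemes with gaps $g-1$ and $g$. Hence \eqref{eq:FG} holds with $J'$ in place of $J$. For $f>0$, the mixture used in Theorem~\ref{thm:rule} has age at most $\sup_g(J_g'-gf)$, as required. For $f=0$, reject all unreliable packets, send to the node with the oldest packet, and apply \eqref{eq:SA} with R as the only source.
\end{proof}

In the original units, complete knowledge of the state is asymptotically worth $\lambda_E/\lambda$ versions, at every level of reliability.

We next return to deterministic link rates and allow any finite set of sources containing R, as in Section~\ref{sec:analysis}. A packet from source $a$ carries a real penalty $\gamma_a\ge0$, with $\gamma_R=0$, and the initial packets count as coming from R. For instance, $\gamma_a$ may be proportional to the amount by which the error probability of source $a$ exceeds that of R. The \emph{cost} is the upper limit of the time average of expected age plus penalty, averaged over the nodes.

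\begin{theorem}\label{thm:multi}
Let $n\ge2$ and $\lambda=1$, let $\varepsilon_n$ be given by \eqref{eq:eps} with $r=\sum_a\lambda_a$, and let
\begin{align}
L(\gamma)=\int_0^1\E\ln\sum_a\exp\big(-\sigma_{\lfloor\gamma_a+\theta\rfloor}\big)W_a\;d\theta .
\end{align}
Every rule, on every network with deterministic rates within the budgets, has cost at least $\lambda_E(\ln n-L(\gamma)-\varepsilon_n)$. On the fully connected network, the rule that keeps the packet with the largest value of version minus penalty has cost at most $\lambda_E(\ln n-L(\gamma)+r/n)$.
\end{theorem}
\begin{proof}
Let $C_i^\gamma(t)$ be the least value of age plus penalty over $\mathcal{P}_i(t)$. As in Lemma~\ref{lem:path}, every rule pays at least $C_i^\gamma(t)$, and the stated rule pays exactly this amount. If the penalties are integers, \eqref{eq:count} holds for the rumors with delays $s_a=b_{v+\gamma_a}-b_v$. These delays are independent of $b_v$ and have the joint law of $(\sigma_{\gamma_a})_a$. Proposition~\ref{prop:rumor} then bounds the lower limit of the time averages of $\E[C^\gamma(t)]$ as in the proof of Theorem~\ref{thm:main}(a). It also bounds their limit in the fully connected network, by \eqref{eq:little}.

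For real penalties, let $g_a(\theta)=\lfloor\gamma_a+\theta\rfloor$ for $\theta\in[0,1)$, so that $g_R(\theta)=0$. Ages are integers and the floor function is monotone, so $C_i^{g(\theta)}=\lfloor C_i^\gamma+\theta\rfloor$. Hence $C_i^\gamma=\int_0^1C_i^{g(\theta)}d\theta$. This is a finite convex combination of integer cases, and both bounds follow.
\end{proof}

\section{Numerical Results}\label{sec:num}

We evaluate the limits for $\lambda_E=\lambda_R=\lambda_U=\lambda=1$. Here $W_R$ and $W_U$ are exponential, and for $0<y<1$ the variable $W_R+yW_U$ has density $(e^{-u}-e^{-u/y})/(1-y)$. It follows that
\begin{align}
h(s)=\psi(1)+\frac s{e^s-1}=\psi(1)+\sum_{m\ge1}se^{-ms},\qquad s>0 .
\end{align}
Since $\E[\sigma_Ge^{-m\sigma_G}]=G/(1+m)^{G+1}$, we obtain $L_G=\psi(1)+G(\zeta(G+1)-1)$ for $G\ge1$, where $\zeta$ is the Riemann zeta function. Also $L_0=\psi(1)+1$. By \eqref{eq:diff}, the unreliable fractions under the two rules of \cite{KU1} converge to
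\begin{align}
f_0=2-\frac{\pi^2}6,\qquad f_1=1+\frac{\pi^2}6-2\zeta(3).
\end{align}
The first corners of the optimal curve $\Psi$, and its endpoint, are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$G$ & $0$ & $1$ & $2$ & $3$ & $\infty$\\ \hline
$\lim_n F_G$ & $0.3551$ & $0.2408$ & $0.1571$ & $0.0993$ & $0$\\
$\lim_n\,(x_G-\ln n)$ & $-0.4228$ & $-0.3085$ & $-0.1412$ & $0.0325$ & $0.5772$
\end{tabular}
\end{center}
For comparison, the recursions of \cite{KU1} give $F_0=0.275$, $0.315$ and $0.333$ for $n=2$, $5$ and $10$. Consecutive finite columns of the table satisfy \eqref{eq:exchange} up to rounding. In the limit, removing all unreliable packets costs exactly one version of age, as Corollary~\ref{cor:price} states.

\end{document}
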